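\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\MC}{\mathsf{MC}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sU}{\mathsf{U}}
\DeclareMathOperator{\ad}{ad}

\title{Second-Order Coverage under Approximate Symmetry:\\
Randomization Intervals, Rank Intervals, and the Number of Batches}
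\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kuchibhotla, Balakrishnan and Wasserman showed that a signed rank interval built from $B$ independent estimators has miscoverage at most $\alpha\exp(B^4\Delta^2/2)$, where $\Delta$ is the average Kolmogorov--Smirnov asymmetry of the estimation errors. They left open whether other intervals admit a multiplicative second-order bound. We prove one for every non-randomized interval that is monotone in the estimators, equivariant under shifts and reflection, and exact under symmetry. This class contains the sign-flip randomization interval, whose excess miscoverage is therefore $O(1/n)$ for fixed $B$ under a Berry--Esseen bound alone. The constant, however, cannot be polynomial in $B$. At nominal level $5\%$ and for $B\Delta\le1$, the worst-case relative excess miscoverage of the randomization interval has exact order $\min\{B\Delta,\,2^B(B\Delta)^2\}$. For monotone rank intervals with $\alpha\le1/2$, we lower $B^4$ to $B^{5/2}$. The exponent $5/2$ is optimal over that class, which is larger than the class of linear signed rank intervals. Both lower bounds use estimators that are not identically distributed.
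\end{abstract}

\section{Introduction}
Many estimators have a limiting distribution that is symmetric around the target. One can then split the data into batches and invert a test of symmetry, with no need to estimate a variance or a rate of convergence. This is the idea behind the approximate randomization tests of \citet{crs} and the symmetric case of the $\mathtt{COSI}$ framework of \citet{cosi}. In a finite sample the symmetry is only approximate. We study how much coverage is lost as a result, and how the loss depends on the test that is inverted.

Let $\widehat\theta_1,\ldots,\widehat\theta_B$, $B\ge2$, be independent estimators of $\theta\in\R$, not necessarily identically distributed. Set $W_j=\widehat\theta_j-\theta$ and
\begin{equation}\label{eq:delta}
\delta_j:=\sup_{u\in\R}|\P(W_j\le u)-\P(-W_j\le u)|,\qquad \eps:=\sum_{j=1}^B\delta_j.
\end{equation}
The Kolmogorov--Smirnov (KS) distance is the natural measure here, because a Berry--Esseen bound controls it even for lattice data, where the total variation distance to symmetry need not vanish. We write $\MC$ for the probability that a given interval misses $\theta$, and $\alpha$ for the value of $\MC$ under exact symmetry. A bound on $\MC/\alpha-1$ is {\em first order} if it is linear in $\eps$ and {\em second order} if it is quadratic.

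\paragraph{Review of Existing Guarantees.}
\begin{itemize}
\item {\bf Sign and signed rank intervals.} Intervals based on the sign test have a second-order bound in the median bias \citep{hulc,pk24}. For linear signed rank statistics with non-decreasing scores, \citet[Section 3.2]{cosi} prove
\begin{equation}\label{eq:source}
\MC\le\alpha\exp(B^4\Delta^2/2),\qquad \Delta:=\frac1B\sum_{j=1}^B\min\{1,2\delta_j\},
\end{equation}
together with a companion lower bound. Since $\eps\le B\Delta\le2\eps$, the exponent is of order $B^2\eps^2$. They ask how far bounds of this kind extend to other intervals.
\item {\bf Randomization intervals.} The sign-flip test goes back to \citet{fisher}, and the corresponding interval to \citet{hartigan}. \citet{crs} prove its asymptotic validity under approximate symmetry, and \citet{cai} describe its use with a few heterogeneous clusters. Randomization tests without exact invariance are also studied by \citet{romano}, \citet{toulis} and \citet{pk26}, whose guarantees are asymptotic or additive. We know of no second-order bound in terms of~\eqref{eq:delta} for this interval.
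\item {\bf Batch $t$-intervals.} \citet{helam} obtain a coverage error of order $1/n$. Their argument assumes an Edgeworth expansion for the batch estimators.
\end{itemize}

\paragraph{Main Contributions and Reading Guide.}
\begin{enumerate}
\item Ranks are not needed for second-order accuracy. Every non-randomized, equivariant, monotone interval that is exact under symmetry satisfies $|\MC/\alpha-1|\le8k^2\eps^2e^{4\eps}$, where $k=\alpha2^{B-1}$ (Theorem~\ref{thm:second}). For the randomization interval, $8k^2$ improves to $2k$.
\item The factor $k$ cannot be avoided. When $\alpha\le1/2$ and the binary expansion of $k$ has bounded runs, as it does at nominal level $5\%$, the worst relative excess miscoverage of the randomization interval is of order $\min\{\eps,k\eps^2\}$ for $\eps\le1$ (Theorem~\ref{thm:rand}). In the worst case it is thus only first-order accurate until $\eps$ is exponentially small in $B$.
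\item Ranks make the constant polynomial. Over monotone rank intervals, with randomization allowed, the best constant multiplying $\eps^2$ is of order $\sqrt{\ell\log(eB/\ell)}$, where $\ell=\log_2(1/\alpha)$, for $B\ge32$ and $2^{2-B}\le\alpha\le1/2$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). So $B^4$ in~\eqref{eq:source} can be replaced by $CB^{5/2}$, and by $C_\alpha B^2\sqrt{\log B}$ at a fixed level. Neither order can be improved over this class.
\end{enumerate}
Section~\ref{sec:mono} has the definitions and an elementary first-order bound. Sections~\ref{sec:second} and~\ref{sec:rank} can be read independently, and the proofs are in the supplement. We assume throughout that the $W_j$ have Lebesgue densities; Remark~\ref{rem:ties} explains how the upper bounds extend to arbitrary laws. The letters $c,C$ denote positive absolute constants that may change from line to line.

\section{Monotone Intervals: Description and a First-Order Bound}\label{sec:mono}
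For a sign vector $s$ and a vector $m$ of magnitudes, let $s\circ m$ be their coordinatewise product.

\begin{definition}\label{def:mono}
A {\em monotone interval} is an interval $[L(\widehat\theta),\,-L(-\widehat\theta)]$, with $\widehat\theta=(\widehat\theta_1,\ldots,\widehat\theta_B)$, where $L:\R^B\to\R$ is non-decreasing in each coordinate, $L(w+t\one)=L(w)+t$ for all $t$, and $L(w)\le-L(-w)$. Set $\phi(w)=\one\{L(w)>0\}$. The interval is {\em exact} at level $\alpha=k2^{1-B}$ if
\begin{equation}\label{eq:exact}
\sum_{s\in\{\pm1\}^B}\phi(s\circ m)=k\quad\mbox{for almost every}\quad m\in(0,\infty)^B.
\end{equation}
\end{definition}
The miscoverage is $\MC=\E\phi(W)+\E\phi(-W)$. Condition~\eqref{eq:exact} is equivalent to requiring $\MC=\alpha$ for all independent symmetric $W_j$ with densities; for necessity, take the $|W_j|$ uniform on small intervals. Definition~\ref{def:mono} allows no external randomization. Our bounds apply separately to each component of a mixture of exact intervals, and so they cover randomized critical values.

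\begin{example}[Randomization Interval]\label{ex:rand}
Fix $1\le k\le2^{B-1}$, and let $L(w)$ be the $k$-th smallest of the $2^B-1$ averages of non-empty subsets of $w_1,\ldots,w_B$. Then $\phi(s\circ m)=1$ exactly when at most $k$ sign vectors $s'$ satisfy $s'\cdot m\ge s\cdot m$. Hence~\eqref{eq:exact} holds. This interval inverts the two-sided sign-flip test based on the mean or, equivalently, on the $t$-statistic \citep{cai}. At nominal level $\alpha_0$, one takes $k=\lfloor\alpha_02^{B-1}\rfloor$.
\end{example}

\begin{proposition}[First-Order Bound]\label{prop:first}
Every exact monotone interval satisfies $|\MC/\alpha-1|\le e^{\eps}-1$.
\end{proposition}
The proof is in Section~\ref{app:aux}. Thus $B\Delta\to0$ suffices for $\MC/\alpha\to1$, whereas~\eqref{eq:source} asks for $B^2\Delta\to0$. The weaker condition cannot be relaxed in general. Indeed, if $L(w)=\min_jw_j$ and the $W_j$ have the law
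\begin{equation}\label{eq:contam}
(1-\delta)\,\mathrm{Unif}(-1,1)+\delta\,\mathrm{Unif}(2,3),
\end{equation}
then $\delta_j=\delta$ and $\MC/\alpha=\{(1+\delta)^B+(1-\delta)^B\}/2$.

One might expect a second-order bound to be automatic, since terms that involve the asymmetry of a single $W_j$ cancel between the two tails. But a term that involves two of them need not be of order $\delta_i\delta_j$.

\begin{example}[Exactness Is Not Enough]\label{ex:nonmono}
Let $B=3$. If $|W_1|>|W_2|$, reject when $W_1W_2>0$. Otherwise, reject when $W_1W_3>0$. This test is unchanged by $W\mapsto-W$ and has size exactly $1/2$ under symmetry. Let $W_3$ be symmetric, and let $|W_1|,|W_2|$ be uniform on $(0,2\pi N)$ for an integer $N$, with signs of conditional means $\sin|W_1|$ and $\cos|W_2|$. Then $\eps=3/(2\pi N)$, and the relative error is
\[
\E\big[\sin|W_1|\,\cos|W_2|\,\one\{|W_1|>|W_2|\}\big]=\frac1{4\pi N}=\frac\eps6.
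\]
\end{example}

\section{Second-Order Accuracy without Ranks}\label{sec:second}
\subsection{Validity of Exact Monotone Intervals}
Monotonicity rules out the behavior of Example~\ref{ex:nonmono}.

\begin{theorem}[Second-Order Bound]\label{thm:second}
Every monotone interval that is exact at level $\alpha=k2^{1-B}$ satisfies
\[
\left|\frac{\MC}{\alpha}-1\right|\le8k^2\eps^2e^{4\eps}.
\]
For the randomization interval, the right hand side can be replaced by $2k\,\eps^2e^{4\eps}$.
\end{theorem}
Section~\ref{app:second} contains the proof, which rests on the following observation. Suppose that one sign vector enters the rejection region as $|W_i|$ increases. By~\eqref{eq:exact}, another must leave at the same moment. Coordinates on which the two vectors disagree cancel between the tails. If they agree at $j$, then increasing $|W_j|$ moves the entry point and the exit point in opposite directions. The two can therefore coincide only on an interval of values of $|W_j|$, on which both are constant. This produces the factor $\delta_i\delta_j$.

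\begin{remark}[Arbitrary Laws]\label{rem:ties}
Let $U_j$ be independent $\mathrm{Unif}(-1,1)$ variables. Then $W_j+\eta U_j$ has a density and asymmetry at most $\delta_j$. The function $L$ is Lipschitz, so $\{L>0\}$ is open. Letting $\eta\downarrow0$, Fatou's lemma extends all our upper bounds on $\MC$ to arbitrary laws. For randomization and rank intervals, the decision at $W+\eta U$ is eventually constant as $\eta\downarrow0$. If ties are broken by this limit, the two-sided bounds extend as well. For ranks, this is the lexicographic rule of \citet{cosi}.
\end{remark}

\paragraph{Application: Inference for a Mean.} Suppose that $\widehat\theta_j$ is the average of at least $n/(2B)$ independent observations with mean $\theta$. Within a batch they are identically distributed, with standardized third absolute moment at most $\kappa_3$. The Berry--Esseen theorem gives $\eps\le C\kappa_3B^{3/2}n^{-1/2}$. For fixed $B$ and $\kappa_3$, the randomization interval therefore has miscoverage at most $\alpha\{1+O(1/n)\}$. This requires no fourth moment, no Cram\'er condition and no homogeneity across batches. Also, by Proposition~\ref{prop:first}, the relative excess miscoverage of any exact monotone interval vanishes when $B=o(n^{1/3})$. The corresponding condition from~\eqref{eq:source} is $B=o(n^{1/5})$.

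\subsection{The Worst Case for the Randomization Interval}
At a fixed level, the constant in Theorem~\ref{thm:second} is exponential in $B$. The next result shows that it has to be. Let $\mathcal E(x)$ be the supremum of $\MC/\alpha-1$ for the randomization interval, over independent $W_1,\ldots,W_B$ with densities and with $\eps\le x$.

\begin{theorem}[Exponential Lower Bound]\label{thm:rand}
Let $1\le k\le2^{B-2}$ and $0<x\le1$.
\begin{enumerate}[label=(\roman*)]
\item If $k$ is odd and $x\le8/k$, then $\mathcal E(x)\ge kx^2/64$.
\item If the binary expansion of $k$ has no more than $r$ equal digits in a row, then
\[
2^{-3r-7}\min\{x,kx^2\}~\le~\mathcal E(x)~\le~110\min\{x,kx^2\}.
\]
\end{enumerate}
\end{theorem}
This is proved in Section~\ref{app:rand}. At nominal level $5\%$ with $B\ge6$, the expansion of $k=\lfloor2^{B-1}/20\rfloor$ is an initial segment of $11001100\ldots$, so (ii) applies with $r=2$. In particular, no inequality of the form $\MC\le\alpha\exp(CB^p\Delta^2)$ holds for the randomization interval, whatever the value of $p$.

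In the construction for (i), all but two of the errors are symmetric, with magnitudes close to $1,2,4,\ldots$. As a function of the remaining two magnitudes, the interaction between their signs is then a checkerboard with a number of rows proportional to $k$. Laws whose signs alternate from row to row pick up the whole interaction, yet their KS asymmetry is only of order $1/k$.

\section{The Optimal Constant for Rank Intervals}\label{sec:rank}
The {\em sign word} $s(w)\in\{\pm1\}^B$ lists the signs of $w_1,\ldots,w_B$ in {\em decreasing} order of magnitude. Write $s\preceq s'$ if $s_1+\cdots+s_r\le s_1'+\cdots+s_r'$ for every $r$; orderings of this kind go back to \citet{savage}. This order is generated by two moves: replacing adjacent letters $(-,+)$ by $(+,-)$, and changing a final $-$ to $+$. Raising a coordinate of $w$ raises $s(w)$. We call a function of words {\em increasing} if it is non-decreasing for $\preceq$. Expectations of functions of words are under the uniform law.

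\begin{definition}\label{def:rank}
Let $\psi:\{\pm1\}^B\to[0,1]$ be increasing, with $\psi(+,\ldots,+)=1$ and $\psi(s)+\psi(-s)\le1$. Let $V\sim\mathrm{Unif}(0,1)$ be independent of the data. The {\em monotone rank interval} defined by $\psi$ has endpoints
\[
\sup\{t:\psi(s(\widehat\theta-t\one))>V\}\quad\mbox{and}\quad\inf\{t:\psi(-s(\widehat\theta-t\one))>1-V\},
\]
where $t$ ranges over the reals other than the Walsh averages $(\widehat\theta_i+\widehat\theta_j)/2$. Its level is $\alpha=2\E\psi$. It is {\em non-randomized} if $\psi$ takes values in $\{0,1\}$.
\end{definition}
The endpoints are finite and correctly ordered, and $\MC=\E\psi(s(W))+\E\psi(s(-W))$. For $2^{1-B}\le\alpha\le1/2$, the class contains all the signed rank intervals of \citet{cosi}, including those with Wilcoxon and van der Waerden scores. There, $\psi$ is a non-decreasing function of $\sum_rh(B+1-r)s_r$ for scores $0<h(1)\le\cdots\le h(B)$. Define
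\[
\ell:=\log_2(1/\alpha),\qquad\Lambda:=\sqrt{\ell\log(eB/\ell)}.
\]
For $1\le\ell\le B$, we have $\sqrt{\log(eB)}\le\Lambda\le\sqrt B$.

\begin{theorem}[Upper Bound]\label{thm:upper}
Every monotone rank interval of level $\alpha\le1/2$ satisfies
\[
\MC~\le~\alpha\exp(C\Lambda\eps^2)~\le~\alpha\exp(CB^{5/2}\Delta^2).
\]
If $\eps\le1$, then also $|\MC/\alpha-1|\le C\Lambda\eps^2$.
\end{theorem}

\begin{theorem}[Matching Lower Bound]\label{thm:lower}
Let $B\ge32$ and $2^{2-B}\le\alpha\le1/2$. There exist a (randomized) monotone rank interval of level $\alpha$, and laws of independent $W_1,\ldots,W_B$ with densities, $\max_j\delta_j\le2\eps/B$ and $\eps\downarrow0$, such that
\[
\liminf_{\eps\downarrow0}\,\frac{\MC/\alpha-1}{\eps^2}~\ge~c\Lambda.
\]
For all sufficiently large $B$, the same holds with $c\sqrt B$ on the right for a non-randomized monotone rank interval of some level.
\end{theorem}
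The proofs are in Sections~\ref{app:upper} and~\ref{app:lower}. The upper bound starts from the expansion over subsets of signs used by \citet{cosi} for~\eqref{eq:source}. We sum that expansion by parts, so that it involves differences of neighboring signs. These differences exhibit square-root cancellation, even on a rejection region of exponentially small probability. Note that $\Lambda\asymp\sqrt B$ when $B\asymp\log(1/\alpha)$, which is the number of batches recommended in that paper.

\begin{remark}[Linear Scores]\label{rem:linear}
The interval in Theorem~\ref{thm:lower} is not constructed from a linear statistic. For linear statistics we have a weaker lower bound. Take $h(i)=2^i$ and $\alpha=2^{1-j}$ with $2\le j\le B$, so that the interval misses exactly when the first $j$ letters of $s(W)$ agree. Use the law~\eqref{eq:contam}. The conditional miscoverage is $\alpha$ if at most one $W_i$ exceeds $2$, and at least $2\alpha$ otherwise. Hence $\MC/\alpha-1\ge\P(\mathrm{Binom}(B,\delta)\ge2)\ge c\eps^2$ for $\eps\le1$. At such a fixed level, the best replacement for $B^4$ within the class covered by~\eqref{eq:source} therefore lies between $cB^2$ and $C_\alpha B^2\sqrt{\log B}$.
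\end{remark}

\section{Conclusions}
For non-randomized equivariant intervals, monotonicity and exactness already imply second-order accuracy under approximate symmetry. The choice of test determines the constant. It is at most of order $B^{5/2}$ for monotone rank intervals, and it is exponential in $B$ for the randomization interval at the $5\%$ level. This is a worst-case reason to prefer ranks when the batches are heterogeneous. Our upper bounds involve only univariate laws, so they can also be used in condition (HT1) of \citet{cosi}, which transfers them to hunt-and-test confidence sets.

Three questions remain. First, Theorems~\ref{thm:rand} and~\ref{thm:lower} use errors that are not identically distributed, and the constants may be smaller in the identically distributed case. Second, for linear scores we know only that the best power of $B$, uniformly in $\alpha$, lies in $[2,5/2]$. Third, we do not know whether $k^2$ in Theorem~\ref{thm:second} can be lowered to $k$ for every exact monotone interval. We have also not optimized the constant in Theorem~\ref{thm:upper}, so~\eqref{eq:source} may be numerically better for small $B$.

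\begin{thebibliography}{99}
\bibitem[Cai et~al.(2021)]{cai} Cai, Y., Canay, I.~A., Kim, D., and Shaikh, A.~M. (2021). On the implementation of approximate randomization tests in linear models with a small number of clusters. arXiv:2102.09058.
\bibitem[Canay et~al.(2017)]{crs} Canay, I.~A., Romano, J.~P., and Shaikh, A.~M. (2017). Randomization tests under an approximate symmetry assumption. {\em Econometrica}, 85:1013--1030.
\bibitem[Chen(1957)]{chen} Chen, K.-T. (1957). Integration of paths, geometric invariants and a generalized Baker--Hausdorff formula. {\em Annals of Mathematics}, 65:163--178.
\bibitem[Fisher(1935)]{fisher} Fisher, R.~A. (1935). {\em The Design of Experiments}. Oliver and Boyd.
\bibitem[Hartigan(1969)]{hartigan} Hartigan, J.~A. (1969). Using subsample values as typical values. {\em Journal of the American Statistical Association}, 64:1303--1317.
\bibitem[He and Lam(2021)]{helam} He, S. and Lam, H. (2021). Higher-order coverage errors of batching methods via Edgeworth expansions on $t$-statistics. arXiv:2111.06859.
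\bibitem[Kuchibhotla et~al.(2024)]{hulc} Kuchibhotla, A.~K., Balakrishnan, S., and Wasserman, L. (2024). The HulC: confidence regions from convex hulls. {\em Journal of the Royal Statistical Society, Series B}, 86:586--622.
\bibitem[Kuchibhotla et~al.(2026)]{cosi} Kuchibhotla, A.~K., Balakrishnan, S., and Wasserman, L. (2026). COSI: A framework for robustly valid inference. arXiv preprint, November 2026.
\bibitem[O'Donnell(2014)]{odonnell} O'Donnell, R. (2014). {\em Analysis of Boolean Functions}. Cambridge University Press.
\bibitem[Paul and Kuchibhotla(2024)]{pk24} Paul, M. and Kuchibhotla, A.~K. (2024). Inference for median and a generalization of HulC. arXiv:2403.06357.
\bibitem[Paul and Kuchibhotla(2026)]{pk26} Paul, M. and Kuchibhotla, A.~K. (2026). On a probability inequality for order statistics with applications to bootstrap, conformal prediction, and more. arXiv:2604.15229.
\bibitem[Romano(1990)]{romano} Romano, J.~P. (1990). On the behavior of randomization tests without a group invariance assumption. {\em Journal of the American Statistical Association}, 85:686--692.
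\bibitem[Savage(1959)]{savage} Savage, I.~R. (1959). Contributions to the theory of rank order statistics: the one-sample case. {\em Annals of Mathematical Statistics}, 30:1018--1023.
\bibitem[Toulis(2019)]{toulis} Toulis, P. (2019). Asymptotic validity and finite-sample properties of approximate randomization tests. arXiv:1908.04218.
\end{thebibliography}

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{E.\arabic{equation}}
\renewcommand{\theHsection}{S.\arabic{section}}
\renewcommand{\theHequation}{E.\arabic{equation}}
\begin{center}
\Large{\bf Supplement to ``Second-Order Coverage under Approximate Symmetry''}
\end{center}

\section{Auxiliary Results on Monotone Functions}\label{app:aux}
Set
\[
M_j=|W_j|,\qquad\beta_j=\E[\mathrm{sign}(W_j)\mid M_j],\qquad A_j(x)=\P(W_j>x)-\P(W_j<-x).
\]
The function $A_j$ is even, vanishes at $\pm\infty$, and satisfies $\sup_x|A_j(x)|=\delta_j$. Let $\widetilde W_j$ be $M_j$ with an independent fair sign, and let $\nu_j$ be the law of $W_j$ minus that of $\widetilde W_j$. Then $\nu_j((x,\infty))=A_j(x)/2$. For a function $g$ of total variation $\mathrm{V}(g)$, and for $0\le x<y\le\infty$, we thus have
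\begin{equation}\label{eq:parts}
\left|\int g\,d\nu_j\right|\le\frac{\delta_j}2\mathrm{V}(g),\qquad\E[\beta_j\one\{x<M_j<y\}]=A_j(x)-A_j(y).
\end{equation}

Let $g:\R^p\to[0,\infty)$ be bounded and non-decreasing in each coordinate. We say that $g$ has {\em size at most $a$} if $2^{-p}\sum_sg(s\circ m)\le a$ for almost every $m$. Let $g_j$ be the limit of $g$ as its $j$-th argument tends to $+\infty$. Keeping only the terms with $s_j=1$ shows that $g_j$ has size at most $2a$.

\begin{lemma}\label{lem:mono}
Let $g,g'$ have sizes at most $a,a'$, and let $W=(W_1,\ldots,W_p)$.
\begin{enumerate}[label=(\roman*)]
\item We have $|\E g(W)-\E g(\widetilde W)|\le a\{\prod_j(1+\delta_j)-1\}$.
\item Given $M$, let $v_1,v_1',\ldots,v_p,v_p'$ be independent signs. Suppose that, for each $j$, a specified one of $v_j,v_j'$ is fair and the other has mean $t_j\beta_j$, for a constant $t_j\in[-1,1]$. Then
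\[
\E[g(v\circ M)\,g'(v'\circ M)]\le aa'\prod_j(1+4\delta_j).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We induct on the number of asymmetric coordinates. Let $W_j$ be one of them, and put $\Pi=\prod_{l\ne j}(1+\delta_l)$. By~\eqref{eq:parts} and the induction hypothesis for $g_j$, replacing $W_j$ by $\widetilde W_j$ changes the expectation by at most $(\delta_j/2)\E g_j(W_{-j})\le a\delta_j\Pi$. Replacing the other coordinates then costs at most $a(\Pi-1)$.

(ii) We induct on the number of non-zero $t_j$. If there are none, conditional independence gives the bound $aa'$. Otherwise, suppose without loss of generality that $v_j$ has mean $t_j\beta_j$ with $t_j\neq0$. Then $v_jM_j$ has the law of $\widetilde W_j$ plus $t_j\nu_j$. Fix the other coordinates and average over $v_j'$. As a function of $x=v_jM_j$, the integrand is $g(x,\cdot)\{g'(x,\cdot)+g'(-x,\cdot)\}/2$, whose total variation is at most $2g_jg_j'$. Setting $t_j=0$ therefore changes the expectation by at most $\delta_j\E[g_jg_j']\le4aa'\delta_j\prod_{l\ne j}(1+4\delta_l)$, which closes the induction.
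\end{proof}
Proposition~\ref{prop:first} follows by applying (i) to $\phi$, which has size $\alpha/2$, once with $W$ and once with $-W$.

\section{Proof of Theorem~\ref{thm:second}}\label{app:second}
For $|t|\le1$, let $f(t)$ be the value of $\E\phi(W)$ when every $\beta_j$ is replaced by $t\beta_j$. This is a polynomial with $f(0)=\alpha/2$, and
\begin{equation}\label{eq:interp}
\MC-\alpha=f(1)+f(-1)-2f(0)=\int_0^1\{f'(t)-f'(-t)\}\,dt.
\end{equation}
Fix $i$ and the magnitudes $M_{-i}$. For a sign vector $v=(v_l)_{l\ne i}$, let $x_v\in[-\infty,\infty]$ be the threshold in the $i$-th argument: $\phi(x,v\circ M_{-i})$ equals $1$ for $x>x_v$ and $0$ for $x<x_v$. Since $\int\phi(x,v\circ M_{-i})\,d\nu_i(x)=A_i(x_v)/2$,
\[
f'(t)=2^{-B}\sum_{i}\E\sum_vA_i(x_v)\,\omega_t(v),\qquad\omega_t(v):=\prod_{l\ne i}(1+tv_l\beta_l).
\]
Only finite thresholds contribute.

\paragraph{Matching the thresholds.} Let $\mu(x)=\#\{v:x_v=x\}$. By~\eqref{eq:exact} and Fubini's theorem, for almost every $M_{-i}$,
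\[
\#\{v:x_v<x\}+\#\{v:x_v<-x\}=k\quad\mbox{for almost every }x>0.
\]
The left side is a step function of $x$, so its jumps vanish. That is, $\mu(x)=\mu(-x)$ for all real $x$. Define
\[
\kappa(v,v'):=\frac{1}{\mu(x_v)}\quad\mbox{if }x_v=-x_{v'}\in\R,\qquad\kappa(v,v'):=0\quad\mbox{otherwise}.
\]
On the sign vectors with finite thresholds, all row sums and column sums of $\kappa$ equal one. As $A_i$ is even,
\[
f'(t)-f'(-t)=2^{-B}\sum_i\E\sum_{v,v'}\kappa(v,v')A_i(x_v)\{\omega_t(v)-\omega_{-t}(v')\}.
\]
The difference of products telescopes:
\[
\omega_t(v)-\omega_{-t}(v')=\sum_{j\ne i}t(v_j+v_j')\beta_j\,\Omega_j,\qquad\Omega_j:=\prod_{l<j,\,l\ne i}(1+tv_l\beta_l)\prod_{l>j,\,l\ne i}(1-tv_l'\beta_l).
\]
The $j$-th term vanishes unless $v_j=v_j'$. The weight $\Omega_j$ is non-negative and does not involve $M_j$.

\paragraph{Integrating over $M_j$.} Fix $j$, a pair with $v_j=v_j'$, and the magnitudes $M_l$ for $l\ne i,j$. Regard the thresholds as functions of $y=M_j$. Each is monotone, and $x_v$ and $x_{v'}$ are monotone in the same direction. Hence
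\[
\mathcal J:=\{y:x_v(y)=-x_{v'}(y)\in\R\}
\]
is an interval, on which $x_v$ takes a single value $x_0$.

Let $\phi^+$ be the limit of $\phi$ as the arguments $i$ and $j$ tend to $+\infty$, and write $\phi^+(v)$ for its value at $(v_lM_l)_{l\ne i,j}$. If $x_v(y)$ is finite for some $y$, then $\phi^+(v)=1$. So $\mathcal J$ is empty unless $\phi^+(v)\phi^+(v')=1$. The function $\phi^+$ has size at most $4k2^{-B}$. Almost surely, therefore, at most $2k$ sign vectors $v''$ have a finite threshold for some $y$. For each of them, $\{y:x_{v''}(y)=x_0\}$ is an interval. Up to finitely many points, $\mathcal J$ thus splits into at most $\mathfrak p:=4k$ intervals on which $\kappa(v,v')$ is constant. By~\eqref{eq:parts},
\[
\left|\E_{M_j}[\kappa(v,v')A_i(x_v)\beta_j]\right|\le2\mathfrak p\,\delta_i\delta_j\,\phi^+(v)\phi^+(v').
\]

\paragraph{Summing.} Summing over the coordinates of $v,v'$ other than $j$, Lemma~\ref{lem:mono}(ii) gives
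\[
\E\sum\Omega_j\,\phi^+(v)\phi^+(v')\le4^{B-2}(4k2^{-B})^2e^{4\eps}=k^2e^{4\eps}.
\]
There are two choices of $v_j=v_j'$, and $|v_j+v_j'|=2$. Hence $|f'(t)-f'(-t)|\le8t\,\mathfrak p\,k^22^{-B}\eps^2e^{4\eps}$, and~\eqref{eq:interp} yields
\[
|\MC-\alpha|\le2\mathfrak p\,k\,\alpha\,\eps^2e^{4\eps}.
\]
This is the first claim.

For the randomization interval, let $T(x)$ be the $k$-th largest of the $2^B$ numbers $\pm x+v''\cdot M_{-i}$. By Example~\ref{ex:rand}, $x+v\cdot M_{-i}$ is at least $T(x)$ for $x>x_v$ and at most $T(x)$ for $x<x_v$. By continuity, $v\cdot M_{-i}=T(x_v)-x_v$ whenever $x_v$ is finite. The sums $v\cdot M_{-i}$ are almost surely distinct, and hence so are the finite thresholds. Thus $\kappa(v,v')=1$ almost everywhere on $\mathcal J$, and we may take $\mathfrak p=1$. \qed

\section{Proof of Theorem~\ref{thm:rand}}\label{app:rand}
\begin{lemma}[Checkerboard]\label{lem:checker}
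Let $k'\ge1$ be odd. Let $x,y>0$ satisfy $x+y<(k'+1)/2$, with none of $x,y,x\pm y$ an integer. Consider the points $u+o$, where $u\in\{0,1,2,\ldots\}$ and $o\in\{0,x,y,x+y\}$. Label a point $+1$ if $o\in\{0,x+y\}$, and $-1$ otherwise. Then the labels of the smallest $k'-1$ points sum to zero, as do those of the smallest $k'+1$ points. The $k'$-th smallest point has label $(-1)^{(k'-1)/2+\lfloor x\rfloor+\lfloor y\rfloor}$.
\end{lemma}
\begin{proof}
Put $p=(x+y)/2$, $q=(x-y)/2$ and $j=(k'-3)/2$. After subtracting $p$ from every point, the offsets are $\pm p$ with label $+1$ and $\pm q$ with label $-1$. We have $|q|<p<j/2+1$. So for $\gamma\ge j/2$, the progression with offset $o$ has $\lfloor\gamma-o\rfloor+1$ points in $(-\infty,\gamma]$. If $2\gamma$ is an integer and $2o$ is not, then $\lfloor\gamma-o\rfloor+\lfloor\gamma+o\rfloor=2\gamma-1$. Hence each label has $(k'-1)/2$ points below $j/2$ and exactly one point in $(j/2,(j+1)/2)$.

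The distances of these last two points from $j/2$ are the distances of $p-j/2$ and $q-j/2$ to the nearest integer. The point labeled $+1$ therefore comes first if and only if
\[
0<\cos(2\pi p-\pi j)-\cos(2\pi q-\pi j)=2(-1)^{j+1}\sin(\pi x)\sin(\pi y).\qedhere
\]
\end{proof}

Fix $t\in(0,1]$ and an integer $a\ge0$ with $k_a:=k2^{-a}\ge1$. Let $k'\ge1$ be odd with $|k_a-k'|\le1$. Then $\rho_a:=1-|k_a-k'|$ is the distance from $k_a$ to the nearest even integer. We claim that
\begin{equation}\label{eq:example}
\mathcal E(8t/k_a)\ge t^2\rho_a/k_a.
\end{equation}
Set $N=\lceil k'/4\rceil$, so that $N\ge k_a/4$ and $2N-1\le(k'+1)/2$. Let $M_1,M_2$ be uniform on $\bigcup_{u=0}^{N-1}(u,u+1/2)$, and take
\[
\beta_1=t(-1)^{\lfloor M_1\rfloor},\qquad\beta_2=t(-1)^{(k'-1)/2+\lfloor M_2\rfloor}.
\]
Then $\delta_1=\delta_2=t/N$. Let the other $B-2$ errors be symmetric, so that $\eps\le8t/k_a$. Their magnitudes are $0$ (repeated $a$ times) and $2^l$ for $0\le l<B-2-a$, each plus independent $\mathrm{Unif}(0,\eta)$ noise.

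We have $\phi(s\circ M)=1$ exactly when $\sum_{j:s_j=-1}M_j$ is among the $k$ smallest subset sums of $M$. Also,
\[
\MC=2^{1-B}\,\E\sum_s\phi(s\circ M)(1+s_1s_2\beta_1\beta_2).
\]
As $\eta\downarrow0$, the subset sums converge to the points $u+o$ of Lemma~\ref{lem:checker} with $(x,y)=(M_1,M_2)$ and $u<2^{B-2-a}$. Each point has multiplicity $2^a$ and label $s_1s_2$. The restriction on $u$ does not affect the smallest $\lceil k_a\rceil$ points, because $k_a\le2^{B-2-a}$. By the lemma, almost surely,
\[
\sum_s\phi(s\circ M)s_1s_2\longrightarrow2^a\rho_a(-1)^{(k'-1)/2+\lfloor M_1\rfloor+\lfloor M_2\rfloor}.
\]
Bounded convergence gives $\MC\to\alpha(1+t^2\rho_a/k_a)$, which proves~\eqref{eq:example}.

For (i), take $a=0$ and $t=kx/8$.

For (ii), let $d_a$ be the binary digit of $k$ with weight $2^a$, and put $d_{-1}=0$. Call $a$ {\em good} if $k_a\ge1$ and $d_a\ne d_{a-1}$; then $\rho_a\ge1/2$. Among good $a$, the largest $k_a$ is at least $k2^{-r}$, the smallest is at most $2^r$, and consecutive values have ratio at most $2^r$. So some good $k_a$ is within a factor $2^r$ of $\min\{k,1/x\}$. With $t=2^{-r-3}xk_a\le1$, inequality~\eqref{eq:example} gives
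\[
\mathcal E(x)\ge2^{-2r-7}x^2k_a\ge2^{-3r-7}\min\{x,kx^2\}.
\]
The upper bound follows from Proposition~\ref{prop:first} and Theorem~\ref{thm:second}, since $2e^4<110$. \qed

\section{Auxiliary Results on Sign Words}\label{app:words}
In this section $\psi:\{\pm1\}^B\to\R$ is any increasing function. Put
\[
b_r:=\E[\psi(s)s_r],\qquad\Gamma(\psi):=\sum_{r=1}^B\frac{b_r}{\sqrt r},\qquad\tau_p(s):=s_p-s_{p+1}.
\]
For a word $w$ of length $B-1$ and $1\le r\le B$, define
\[
D_r(w):=\tfrac12\{\psi(w_{<r},+,w_{\ge r})-\psi(w_{<r},-,w_{\ge r})\}.
\]
Moving a $+$ to the right lowers a word, and moving a $-$ to the right raises it. Hence $D_1\ge\cdots\ge D_B\ge0$ pointwise. As $\E D_r=b_r$, the $b_r$ are non-negative and non-increasing. It follows that
\begin{equation}\label{eq:gamma}
b_r\le\frac{\Gamma(\psi)}{\sqrt r},\qquad\sum_{J=1,2,4,\ldots;\ J\le B}\sqrt J\,b_J\le2\Gamma(\psi).
\end{equation}
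We also use the identities
\begin{equation}\label{eq:pivot}
\E[\psi\,s_rF]=\E[D_rF],\qquad\E[\psi\,\tau_rF]=\E[(D_r-D_{r+1})F].
\end{equation}
In the first, $F$ does not depend on $s_r$. In the second, it depends on neither $s_r$ nor $s_{r+1}$. On the right, $F$ is read as a function of the word $w$ obtained by deleting letter $r$.

The next lemma gives square-root cancellation relative to the mass $b_J$, however small that mass is.

\begin{lemma}\label{lem:chaos}
Let $\mathcal P$ be a family of $l$-element subsets of $\{J,\ldots,B-2\}$, none containing two consecutive integers, and let $|c_P|\le1$. Then
\[
\E\Big[D_J(w)\max_r\Big|\sum_{P\in\mathcal P,\ P\subseteq[J,r)}c_P\prod_{p\in P}\tau_p(w)\Big|\Big]\le4\cdot8^l\,|\mathcal P|^{1/2}\,b_J.
\]
\end{lemma}
\begin{proof}
We may assume that $l\ge1$ and $\mathcal P\ne\emptyset$. Take independent fair bits $\zeta_p$, and let $\mathcal M$ be the set of $p\in\{J,\ldots,B-2\}$ with $\zeta_p=1$ and $\zeta_{p+1}=0$. The pairs $\{p,p+1\}$, $p\in\mathcal M$, are disjoint. Each $P\in\mathcal P$ is contained in $\mathcal M$ with probability $4^{-l}$. So the maximum in the statement is at most $4^l\E_{\mathcal M}Y_{\mathcal M}(w)$, where $Y_{\mathcal M}$ is the same maximum with the sum restricted to $P\subseteq\mathcal M$.

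Fix $\mathcal M$. Obtain $w'$ from $w$ by transposing each of its pairs independently with probability $1/2$. Then $w'$ is uniform. Given $w$, the variables $\tau_p(w')$, $p\in\mathcal M$, are independent, symmetric and bounded by $2$. The sums defining $Y_{\mathcal M}(w')$ thus form a martingale in $r$ with second moment at most $4^l|\mathcal P|$. Doob's inequality gives $\E[Y_{\mathcal M}(w')\mid w]\le2^{l+1}|\mathcal P|^{1/2}$.

Let $S_u$ and $S_u'$ be the sums of the $u$ letters of $w$ and $w'$ that start at position $J$. Since the pairs are disjoint, $S_u'=S_u$ or $S_{u-1}'=S_{u-1}$. In both cases $|S_u'-S_{u-1}|\le1$. Comparing partial sums, we get
\[
D_J(w')\le\overline D(w):=\tfrac12\{\psi(w_{<J},+,+,w_J,\ldots,w_{B-2})-\psi(w_{<J},-,-,w_J,\ldots,w_{B-2})\}.
\]
Now $\E\overline D=b_J+b_{J+1}\le2b_J$. Hence $\E[D_J(w')Y_{\mathcal M}(w')]\le2^{l+2}|\mathcal P|^{1/2}b_J$. Multiplying by $4^l$ and averaging over $\mathcal M$ finishes the proof.
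\end{proof}

Let $\sS$ and $\sU$ be non-commuting symbols. A string of $B$ symbols stands for the product of the $s_p$ over the positions $p$ that hold $\sS$, and this convention is extended linearly. Write $\ad(X)=\sS X-X\sS$. For instance, $\ad(\sU)$ placed at positions $p,p+1$ contributes the factor $\tau_p$. Given a set $I$ of size $d$, an integer $0\le N\le B-d$ and numbers $a_{i,q}$, define
\begin{equation}\label{eq:H}
H:=\sum_{\pi:I\to\{1,\ldots,N+1\}}\Big(\prod_{i\in I}a_{i,\pi(i)}\Big)\,\ad^{d_1}(\sU)\cdots\ad^{d_N}(\sU)\,\sS^{d_{N+1}}\,\sU^{B-d-N},\qquad d_q:=|\pi^{-1}(q)|.
\end{equation}

\begin{lemma}\label{lem:H}
There is an absolute constant $C_0\ge1$ such that, if $d\ge2$ and $|a_{i,q}|\le1$, then for every $K\ge1$,
\[
|\E[\psi H]|\le d!\,C_0^d\,\Gamma(\psi)\,K^{(d-2)/2}(1+1/K)^{2N}.
\]
\end{lemma}
\begin{proof}
Call the non-empty fibers of $\pi$ {\em clusters}, and list them as $I_1,\ldots,I_u$ in increasing order of their {\em sites} $q_e=\pi(I_e)$. Group the maps $\pi$ according to this list and according to whether $q_u=N+1$. There are at most $d!\,2^d$ groups. Fix one of them.

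The clusters occupy disjoint windows of the string, and that of $I_e$ starts at position $q_e+|I_1|+\cdots+|I_{e-1}|$. Cluster $I_e$ contributes a weight of modulus at most one, times a polynomial in its window that is bounded by $2^{|I_e|}$. For a singleton at a site $q_e\le N$, this polynomial is some $\tau_p$.

If $u\ge2$, split the group further according to the power of two $J$ with $J\le q_1<2J$. Let $G_q$ be the sum, over such $q_1<\cdots<q_{u-1}<q$, of the product of the contributions of the first $u-1$ clusters. If $u=1$, put $J=1$ and $G_q=1$.

\emph{The last cluster.} Suppose $q_u\le N$. The expression $\ad^{|I_u|}(\sU)$ is a linear combination of strings $\sS^x\ad(\sU)\sS^y$, with coefficients of total modulus $2^{|I_u|-1}$. For each $(x,y)$, the factor $\ad(\sU)$ gives $\tau_r$, where $r\ge J$ equals $q_u$ plus a constant. The function $G_{q_u}$ involves only letters before position $r$. We apply~\eqref{eq:pivot} and sum over $q_u$, using $D_r-D_{r+1}\ge0$ and $\sum_{r\ge J}(D_r-D_{r+1})\le D_J$. This bounds the contribution to $|\E[\psi H]|$ by
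\begin{equation}\label{eq:last}
2^{|I_u|}\,\E\big[D_J(w)\max_q|G_q(w)|\big].
\end{equation}
If $q_u=N+1$, the same bound follows from the first identity in~\eqref{eq:pivot}. When $u=1$, the quantity~\eqref{eq:last} is at most $2^d\Gamma(\psi)$.

\emph{The other clusters.} Now let $u\ge2$. Suppose that $I_1,\ldots,I_{u-1}$ consist of $l$ singletons and $g$ larger clusters, so that $l+2g\le d-1$. Fix the sites of the larger clusters, bound their polynomials pointwise, and apply Lemma~\ref{lem:chaos} to the singletons. The constraint $q_{u-1}<q$ either restricts the position of the last singleton or does not involve the singletons at all.

To count, put $\Xi=(1+1/K)^N$, so that $\binom Nj\le K^j\Xi$ for all $j$. The sum of $|\mathcal P|^{1/2}$ over the sites of the larger clusters is at most
\[
\binom Ng\Big\{J\binom N{l-1}\Big\}^{1/2}\quad\mbox{if }|I_1|=1,\qquad\sqrt{JN}\binom N{g-1}\binom Nl^{1/2}\quad\mbox{if }|I_1|\ge2.
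\]
In the second case we used that $q_1$ takes at most $\min\{J,N\}\le\sqrt{JN}$ values. Both expressions are at most $\sqrt J\,K^{(l+2g-1)/2}\Xi^2\le\sqrt J\,K^{(d-2)/2}\Xi^2$. So~\eqref{eq:last} is at most $C^d\sqrt J\,b_JK^{(d-2)/2}\Xi^2$. Summing over $J$ by~\eqref{eq:gamma}, and then over the groups, proves the lemma.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Let $a=\alpha/2=\E\psi$ and $\Gamma=\Gamma(\psi)$. Since $a\ge2^{-B}$, we have $1\le\ell\le B$. Let $\phi(w)$ be the probability over $V$ that the lower endpoint computed from $w$ is positive. It is non-decreasing, it equals $\psi(s(w))$ when no Walsh average of $w$ is zero, and it has size $a$. Lemma~\ref{lem:mono}(i) gives $|\MC/\alpha-1|\le e^\eps-1$, which settles the case where $\eps$ exceeds an absolute constant. We may therefore assume that $\eps>0$ and
\[
K:=(2C_0\eps)^{-2}\ge2.
\]
We will show that $|\MC-\alpha|\le C\eps^2(a+\Gamma)$, and then that $\Gamma\le Ca\Lambda$.

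\paragraph{Step 1: Symmetrizing the small errors.} If $K\ge B$, set $z=0$. Otherwise, choose $z>0$ with $\sum_j\P(M_j>z)=K$. Let $W_j'$ be $W_j$ with its sign replaced by a fair one whenever $M_j\le z$. Its asymmetry function is $A_j(\max\{|x|,z\})$, which is still bounded by $\delta_j$.

Suppose $z>0$, and replace the $W_i$ by the $W_i'$ one at a time. The laws of $W_i$ and $W_i'$ differ by the restriction of $\nu_i$ to $[-z,z]$. This measure has mass zero, and its tail function is bounded by $\delta_i$. So the $i$-th replacement changes $\E\phi$ by at most
\[
\delta_i\,\E[\phi(z,W^*_{-i})-\phi(-z,W^*_{-i})],
\]
where each $W_j^*$ is $W_j$ or $W_j'$. Both functions $\phi(\pm z,\cdot)$ have size at most $2a$. By Lemma~\ref{lem:mono}(i), the expectation is within $4a(e^\eps-1)$ of its value under fair signs. That value is $2\E b_{N_i+1}$, where $N_i=\#\{j\ne i:M_j>z\}$. Now $\E N_i\ge K-1$, and
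\[
\E\frac1{N_i+1}=\int_0^1\E x^{N_i}\,dx\le\int_0^1e^{-(1-x)\E N_i}\,dx\le\frac1{K-1}.
\]
By~\eqref{eq:gamma} and Jensen's inequality, $\E b_{N_i+1}\le\Gamma/\sqrt{K-1}\le C\eps\Gamma$. Summing over $i$,
\begin{equation}\label{eq:bulk}
|\E\phi(W)-\E\phi(W')|\le C\eps^2(a+\Gamma).
\end{equation}
The same holds for $-W$ and $-W'$.

\paragraph{Step 2: Expanding in the large errors.} Let $\beta_j'=\beta_j\one\{M_j>z\}$, and let $R_j$ be the position of $M_j$ in decreasing order. Conditioning on $M$ gives $\E\phi(W')=\sum_IT_I$, where
\[
T_I:=\E\Big[\psi(s)\prod_{i\in I}\beta_i's_{R_i}\Big],\qquad I\subseteq\{1,\ldots,B\},
\]
and $s$ is uniform and independent of $M$. Replacing $W'$ by $-W'$ multiplies $T_I$ by $(-1)^{|I|}$. So only even $|I|$ contribute to the miscoverage, and $2T_\emptyset=\alpha$.

Fix $I$ with $|I|=d\ge2$, and condition on the magnitudes outside $I$. Let $z_1>\cdots>z_N$ be those that exceed $z$, and put $z_0=\infty$ and $z_{N+1}=z$. The product $\prod_{i\in I}\beta_i'$ vanishes unless every $M_i$, $i\in I$, exceeds $z$. If $n_q$ of them fall in the cell $(z_{q+1},z_q)$, then $\prod_{i\in I}s_{R_i}$ is the string
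\[
\sS^{n_0}\,\sU\,\sS^{n_1}\,\sU\cdots\sU\,\sS^{n_N}\,\sU^{B-d-N}.
\]
By~\eqref{eq:parts}, the integral of $\beta_i'$ over that cell is $A_i(z_{q+1})-A_i(z_q)$. Introduce commuting variables $t_i$, and set $y_q=\sum_{i\in I}t_iA_i(z_q)$. The expectation of $\prod_{i\in I}\beta_i's_{R_i}$ over $(M_i)_{i\in I}$ is then the coefficient of $\prod_{i\in I}t_i$ in
\begin{align*}
&e^{y_1\sS}\,\sU\,e^{(y_2-y_1)\sS}\,\sU\cdots\sU\,e^{(y_{N+1}-y_N)\sS}\,\sU^{B-d-N}\\
&\qquad=\big(e^{y_1\sS}\sU e^{-y_1\sS}\big)\cdots\big(e^{y_N\sS}\sU e^{-y_N\sS}\big)\,e^{y_{N+1}\sS}\,\sU^{B-d-N}.
\end{align*}
(This way of recording iterated integrals is that of \citet{chen}.) We have the standard identity $e^{y\sS}\sU e^{-y\sS}=\sum_{j\ge0}y^j\ad^j(\sU)/j!$. Hence the coefficient is the polynomial~\eqref{eq:H} with $a_{i,q}=A_i(z_q)$.

The variable $N$ is a sum of independent indicators with $\E N\le K$, so $\E(1+1/K)^{2N}\le e^3$. Lemma~\ref{lem:H} gives
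\[
|T_I|\le e^3\,d!\,C_0^d\,\Gamma\,K^{(d-2)/2}\prod_{i\in I}\delta_i.
\]
As $\sum_{|I|=d}\prod_{i\in I}\delta_i\le\eps^d/d!$ and $C_0\eps\sqrt K=1/2$,
\[
\sum_{|I|\ge2}|T_I|\le e^3C_0^2\,\Gamma\eps^2\sum_{d\ge2}2^{2-d}\le C\Gamma\eps^2.
\]
With~\eqref{eq:bulk}, this proves $|\MC-\alpha|\le C\eps^2(a+\Gamma)$.

\paragraph{Step 3: Bounding $\Gamma$.} We use the level-one inequality \citep[Chapter 5]{odonnell}, whose proof is short. Put $\lambda_r=b_r/a$. Jensen's inequality under the density $\psi/a\le1/a$ gives $\exp(\sum_r\lambda_r^2)\le a^{-1}\E\exp(\lambda\cdot s)\le a^{-1}\exp(\sum_r\lambda_r^2/2)$. Hence $\sum_rb_r^2\le2a^2\log(1/a)\le Ca^2\ell$. Using $b_r\le a$ for $r\le\ell$, and the Cauchy--Schwarz inequality for $r>\ell$,
\[
\Gamma\le2a\sqrt\ell+Ca\sqrt\ell\,\Big(\sum_{\ell<r\le B}\frac1r\Big)^{1/2}\le Ca\Lambda.
\]
The theorem follows, because $1\le\Lambda\le\sqrt B$ and $\eps\le B\Delta$. \qed

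\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\paragraph{Step 1: The laws.} Let $N=\lfloor B/2\rfloor$. Choose disjoint bounded intervals in $(1,\infty)$, arranged from right to left as
\[
G_0,\ E_1,\ G_1,\ E_2,\ \ldots,\ E_N,\ G_N.
\]
For $1\le q\le N$, let $W_q$ be symmetric with $|W_q|$ uniform on $E_q$. Let $P_0$ be the law that puts mass uniformly on each of the intervals $(-1)^{q+1}G_q$, namely $1/(2N)$ for $q\in\{0,N\}$ and $1/N$ otherwise. Give the other $B-N$ errors the law $(1-\eta)\mathrm{Unif}(-1,1)+\eta P_0$. Each of these has asymmetry $\delta=\eta/(2N)$. Its function $A_j$ equals $(-1)^q\delta$ on $E_q$ and vanishes on $[0,1]$. Thus $\eps=(B-N)\delta$, and $\delta\le2\eps/B$.

Apply the expansion of Section~\ref{app:upper} with $z=0$, and let $\eta\downarrow0$ with $B$ fixed. Then $T_I=0$ if $I$ contains a symmetric coordinate, and $T_I=O(\eta^{|I|})$ in general. Let $I$ consist of two asymmetric coordinates. With probability $1-O(\eta)$, all the other asymmetric coordinates have magnitude below $1$. So~\eqref{eq:H} gives $T_I=\delta^2\E[\psi H]+O(\eta^3)$, where
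\[
H(s)=2\sum_{1\le q<q'\le N}(-1)^{q+q'}\tau_q\tau_{q'+1}+\sum_{q=1}^N\big(s_qs_{q+1}-2s_qs_{q+2}+s_{q+1}s_{q+2}\big).
\]
Consequently,
\begin{equation}\label{eq:limit}
\lim_{\eta\downarrow0}\frac{\MC-\alpha}{\eps^2}=\Big(1-\frac1{B-N}\Big)\E[\psi H].
\end{equation}
It remains to find $\psi$ as in Definition~\ref{def:rank} with $\E\psi=\alpha/2$ and $\E[\psi H]\ge c\alpha\Lambda$.

We record three facts about $H$. It vanishes on the two constant words. It is a multilinear quadratic form, so $\E[\Pi_xH]=H(x)$ for every $x\in\mathbb C^B$, where $\Pi_x(s):=\prod_r(1+x_rs_r)$. Lastly, Lemma~\ref{lem:H} with $d=2$ and $K=N$, together with Bessel's inequality, shows that every increasing $X$ satisfies
\begin{equation}\label{eq:Hbound}
|\E[XH]|\le C\Gamma(X)\le C\|X\|_2\sqrt{\log(eB)}\le C\|X\|_2\Lambda.
\end{equation}

\paragraph{Step 2: An increasing function correlated with $H$.} Let $c_1,c_2\in(0,1/3)$ be small absolute constants, with $c_2$ chosen first. The constants $c,C$ in the estimates below do not depend on them. Put $\lambda=\log(eB/\ell)$ and $\mu=c_1\sqrt{\ell/\lambda}$. Let $J$ range over the powers of two in $[8,N/2]$, and define
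\[
m_r=\frac\mu{\sqrt{r+\ell}},\qquad\xi^J_r=\frac{(-1)^r}{\sqrt J}\one\{J\le r<2J\},\qquad\gamma_J=\frac{c_2\mu\sqrt J}{(J+\ell)^{3/2}}.
\]
Then
\begin{equation}\label{eq:params}
m_1\le c_1,\qquad\sum_rm_r^2\le c_1^2\ell,\qquad\sum_J\gamma_J\le Cc_1c_2,\qquad\sum_JJ\gamma_J\ge c\,c_1c_2\Lambda.
\end{equation}
For the last inequality, note that the largest $J$ exceeds $B/10$. So at least $c\lambda$ values of $J$ exceed $\ell/10$, and each of them contributes at least $c\,c_2\mu$. Also $\mu\lambda=c_1\Lambda$. With $\mathrm i=\sqrt{-1}$, set
\[
\Phi:=\Pi_m+\sum_J\gamma_J\,\mathrm{Re}\,\Pi_{m+\mathrm i\xi^J}=\Pi_m(1+R),
\]
where
\[
R=\sum_J\gamma_J\,\mathrm{Re}\,Z_J,\qquad Z_J=\prod_{r=J}^{2J-1}\Big(1+\frac{\mathrm i\,\xi^J_rs_r}{1+m_rs_r}\Big).
\]
We have $|Z_J|\le(1+4/J)^{J/2}\le e^2$. Hence $|R|\le Cc_1c_2\le1/2$, and $\Phi>0$.

We check that $\Phi$ is increasing. Replacing $(-,+)$ by $(+,-)$ at positions $r,r+1$ raises $\log\Pi_m$ by at least $2(m_r-m_{r+1})$. It affects $Z_J$ only if $J-1\le r<2J$, and then changes it by at most $C/\sqrt J$. There are at most two such $J$, and each satisfies
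\[
m_r-m_{r+1}\ge\frac{\mu}{6(J+\ell)^{3/2}}=\frac{\gamma_J}{6c_2\sqrt J}.
\]
So $\log(1+R)$ changes by at most $Cc_2(m_r-m_{r+1})$. We fix $c_2$ so small that this is less than the gain in $\log\Pi_m$. Changing a final $-$ to $+$ raises $\Pi_m$ and leaves $R$ unchanged. Thus $\Phi$ is increasing.

Next we evaluate $\E[\Phi H]$. The $q$-th term of the second sum in $H(x)$ equals $x_q\tau_{q+1}(x)-x_{q+2}\tau_q(x)$. As $m$ is positive and decreasing, telescoping gives $|H(m)|\le3m_1^2$. At $x=\xi^J$, every term of both sums is non-positive, and $|\tau_p(\xi^J)|=2/\sqrt J$ for $J\le p\le2J-2$. Therefore
\[
H(\xi^J)\le-\frac8J\binom{J-2}2\le-J.
\]
Since $\mathrm{Re}\,H(m+\mathrm i\xi^J)=H(m)-H(\xi^J)$, the bounds~\eqref{eq:params} give
\begin{equation}\label{eq:PhiH}
\E[\Phi H]\ge c\,c_1c_2\Lambda-Cc_1^2,\qquad1\le\E\Phi=1+\sum_J\gamma_J\le\frac32.
\end{equation}

\paragraph{Step 3: Truncation and calibration.} For $0\le u\le3\alpha/4$, let $\psi_u=\min\{u\Phi,1/2\}$ on non-constant words, and set $\psi_u(+,\ldots,+)=1$ and $\psi_u(-,\ldots,-)=0$. This function meets the requirements of Definition~\ref{def:rank}. The part removed by truncation, $X=(u\Phi-1/2)_+$, is increasing. Since $u\le3/8$,
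\[
X\le\{u(\Phi-1)-1/8\}_+\le2u^2(\Phi-1)^2.
\]
The hypercontractive inequality \citep[Chapter 9]{odonnell} states that $\|F\|_4^2\le\sum_S3^{|S|}\widehat F(S)^2$ for any $F=\sum_S\widehat F(S)\prod_{r\in S}s_r$. With~\eqref{eq:params}, it gives $\|\Pi_m\|_4^2\le e^{3c_1^2\ell}$ and $\|\Pi_m-1\|_4^2\le e^{3c_1^2\ell}-1$. As $|R|\le Cc_1$, we obtain $\|\Phi-1\|_4^2\le Cc_1^2\ell e^{\ell/3}$. Using $u\le2^{-\ell}$,
\begin{equation}\label{eq:X}
\|X\|_2\le Cc_1^2u^2\ell e^{\ell/3}\le Cc_1^2u.
\end{equation}

The mean $\E\psi_u$ is continuous in $u$, and $\E\psi_0=2^{-B}\le\alpha/4$. Since $\Phi(-,\ldots,-)\le3/2$, we also have $\E\psi_u\ge u(1-Cc_1^2-2^{1-B})$. For small $c_1$, this is at least $\alpha/2$ at $u=3\alpha/4$. Choose $u$ with $\E\psi_u=\alpha/2$. From $\alpha/2\le3u/2+2^{-B}$ we get $u\ge\alpha/6$. As $H$ vanishes on constant words,~\eqref{eq:Hbound},~\eqref{eq:PhiH} and~\eqref{eq:X} yield
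\[
\E[\psi_uH]=u\E[\Phi H]-\E[XH]\ge u\Lambda\,(c\,c_1c_2-Cc_1^2).
\]
Fix $c_1$ small enough that the last factor is positive. By~\eqref{eq:limit}, the first claim follows.

\paragraph{Step 4: A non-randomized interval.} From now on $c,C$ may depend on the fixed $c_1,c_2$. Take $\ell=B-2$ in Step 2, so that $\E[\Phi H]\ge c\sqrt B$. By~\eqref{eq:Hbound}, $|\E[\min\{\Phi,2\}H]|\le C\sqrt{\log(eB)}$. For large $B$, it follows that
\[
\int_2^\infty\E[\one\{\Phi>v\}H]\,dv=\E[(\Phi-2)_+H]\ge c\sqrt B,\qquad\mbox{while}\qquad\int_2^\infty\P(\Phi>v)\,dv\le\frac32.
\]
So for some $v\ge2$, the function $\psi=\one\{\Phi>v\}$ is non-zero and satisfies $\E[\psi H]\ge c\sqrt B\,\E\psi$. It is increasing, and hence equals one at $(+,\ldots,+)$. Finally, $\Phi(s)\Phi(-s)\le(9/4)\prod_r(1-m_r^2)<4$, so $\psi(s)+\psi(-s)\le1$. Thus $\psi$ defines a non-randomized monotone rank interval, and~\eqref{eq:limit} gives the second claim. \qed

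\end{document}
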